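# How Many Domains Does Calibration Need? Sharp Thresholds for Linear Predictors under Gaussian Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald, Feder, Greenfeld and Shalit proved that a linear predictor calibrated on enough domains ignores spurious features. Their bounds on the number of domains grow linearly with the number $d_{sp}$ of spurious features. We determine how far this can be improved in their covariate shift model, where $d_c$ Gaussian features cause the label and the label causes conditionally Gaussian spurious features. We count the generic domains needed, at the population level, for the best calibrated linear predictor to be the causal one. For their regression problem, with Gaussian label noise and a constant variance estimate, we find the exact number in all dimensions.

We then show that growth with $d_{sp}$ occurs for only two label mechanisms in this model: Gaussian noise in regression and the logistic link in classification. For every other finite-variance noise law, and every other link that is a continuous strictly increasing distribution function, $\lfloor (d_c+3)/2\rfloor$ domains suffice. Links other than the probit require $d_c\ge5$ in our proof. The spurious features may be arbitrarily many, and their parameters may be adversarial. A construction shows that this number is optimal for adversarial spurious parameters, and also for generic ones when $d_{sp}>d_c$.

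## 1 Introduction

A model that relies on an unstable correlation often reveals this through its calibration, because the same score means different things in different domains. Wald et al. [1] turned this observation into a criterion for out-of-domain generalization: among models calibrated on every training domain, choose an accurate one. They support the criterion with two theorems on linear predictors. Classification with anti-causal features takes more than $2d_{sp}$ domains. Regression with causal features under covariate shift takes more than $\max\{d_c+2,d_{sp}\}$ domains.

These requirements are severe, since domains are scarce and spurious features are plentiful. They also look unavoidable. Each domain seems to contribute a few equations, while each spurious feature contributes an unknown. For Invariant Risk Minimization, this count leads to lower bounds linear in $d_{sp}$ [3, 5].

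We show that under covariate shift the count is misleading, except for two label mechanisms. One is the Gaussian noise assumed in [1]. The other is the logistic link. For all the other mechanisms we consider, the obstruction is the number of *causal* features. A predictor can use them to compensate for the differences between domains, while taking all of its predictive power from spurious features.

Our main contribution is the following table. It gives the exact number of generic domains needed for the best calibrated linear predictor, with an intercept, to be the causal one in the model of Section 2.

| Label mechanism | Domains needed | Range in which exactness is proved |
|---|---|---|
| Regression, Gaussian noise | $1+\big\lfloor\max\{\frac{d_c+d_{sp}+2}{3},\frac{d_{sp}+1}{2}\}\big\rfloor$ | all $d_c,d_{sp}\ge1$ |
| Regression, any other noise | $\lfloor\frac{d_c+3}{2}\rfloor$ | $d_{sp}>d_c$ |
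| Classification, logistic link | $d_{sp}+1$ | $d_{sp}\ge\max\{3,d_c/2\}$ |
| Classification, any other link | $\lfloor\frac{d_c+3}{2}\rfloor$ | $d_{sp}>d_c\ge5$ (probit: $d_{sp}>d_c$) |

The first row is the sharp form of Theorem 2 of [1]. The upper bounds in the second and fourth rows need no diversity of the spurious features across domains. For classification we also prove an approximate version, whose tolerance does not deteriorate with $d_{sp}$ when the spurious parameters are bounded and well conditioned.

## 2 Calibration under Covariate Shift

### 2.1 Problem Setting

There are $k$ training environments, also called domains. In environment $i\in[k]$,
$$
X_c\sim\mathcal N(m_i,C_i),\qquad U=w_*^\top X_c,\qquad X_{sp}=Y\mu_i+\eta,\qquad \eta\sim\mathcal N(0,\Sigma_i).
$$
Here $X_c\in\mathbb R^{d_c}$, $X_{sp}\in\mathbb R^{d_{sp}}$, and $w_*\neq0$ is fixed. The covariances are positive definite, and $\eta$ is independent of $(X_c,Y)$. We call $(m_i,C_i)_{i\in[k]}$ the *causal parameters* and $(\mu_i,\Sigma_i)_{i\in[k]}$ the *spurious parameters*. "Generic" and "almost every" refer to Lebesgue measure.

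The label mechanism is shared by all environments and takes one of two forms.

- **Regression.** $Y=U+\xi$, where $\xi$ is independent of $X_c$ and has mean zero and variance $\sigma^2\in(0,\infty)$.
- **Classification.** $Y\in\{-1,1\}$ and $P(Y=1\mid X_c)=G(U)$, where the link $G$ is a continuous, strictly increasing distribution function on $\mathbb R$.

Regression with Gaussian $\xi$ is scenario (b) of [1]. Write $\Lambda(x)=1/(1+e^{-x})$. The link is *logistic* if $G(x)=\Lambda(\beta x+\alpha)$, and *probit* if it is a Gaussian distribution function. We call Gaussian noise and logistic links the **exceptional** mechanisms.

### 2.2 Calibrated Linear Predictors

A linear predictor is built from a score $T=u^\top X_c+w^\top X_{sp}$. As in [1], it is not told which features are causal.

A *linear classifier* is $f=\psi(T)$, where $\psi:\mathbb R\to[0,1]$ is any injective Borel map. It is calibrated on an environment if $P(Y=1\mid f)=f$ there. In particular, the learner need not know $G$.

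A *linear regressor* consists of a mean estimate $f=T+b$ and a constant variance estimate $v$. It is calibrated on an environment if $\mathbb E[Y\mid f]=f$ and $\operatorname{Var}(Y\mid f)=v$ there.

The *causal predictor* is $G(U)$ in classification and $(U,\sigma^2)$ in regression. It is calibrated on every environment of the model, seen or unseen. Training risk means average squared error over the training environments. For classification, cross-entropy may be used instead.

**Definition 1.** Calibration *succeeds* on $k$ environments if the causal predictor is the unique minimizer of training risk among linear predictors calibrated on all of them. Otherwise it *fails*. Predictors that agree almost surely are identified.

An entry $k^*$ of the table means two things. For every $k\ge k^*$, calibration succeeds for almost all parameters. For every $k<k^*$, it fails on a nonempty open set of parameters.

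## 3 The Number of Environments

### 3.1 A Bound That Does Not Involve the Spurious Features

**Theorem 1.** *Suppose the label mechanism is not exceptional and $2k\ge d_c+2$. For classification with a link other than the probit, suppose also that $k\ge4$. Then for almost all causal parameters, the following hold for every $d_{sp}$ and all spurious parameters.*

1. *Calibration succeeds.*
2. *If in addition $2k\ge d_c+3$ (for the probit link, $k\ge d_c+2$), the causal predictor is the only linear predictor calibrated on all $k$ environments.*

The spurious parameters may be chosen after the causal ones. They may even be identical in all training environments.

The proof is in Sections A.2–A.4. Its main difficulty lies in classification, where $\psi$ is arbitrary and only comparisons between environments carry information. We continue the odds of $Y$ given the score to a meromorphic function. If this function has a zero or a pole, its location nearly determines the joint law of score and label. Otherwise the log-odds are affine, and each environment imposes two linear equations on the causal weights and an intercept. For the logistic link alone, these equations have a solution that works in every environment.

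For the probit link, two environments already achieve much of this. Suppose their base rates differ, and a linear classifier is calibrated on both. If $u^\top X_c$ is correlated with $U$ in either environment, then $w^\top\mu_1=w^\top\mu_2=0$ (Lemma 3(c)).

### 3.2 A Matching Lower Bound

**Theorem 2.** *Let the label mechanism be arbitrary and let $2k\le d_c+1$. For almost all causal parameters, every $d_{sp}\ge1$ and every $\varepsilon>0$, there are spurious parameters and a linear predictor with the following properties.*

1. *It is calibrated on all $k$ environments and has risk at most $\varepsilon$ on each.*
2. *If $\mu_i$ is replaced by $-\mu_i$ in any one of them, its classification error there is at least $1-\varepsilon$. In regression, its squared error there is at least $4\sigma^2$.*

*If $d_{sp}\ge2k$, calibration fails on a nonempty open set of parameters.*

The classifier is simple to describe. Its causal part $u^\top X_c$ is independent of the label within each environment, but its mean tracks that environment's base rate. This costs two linear equations per environment. The spurious features then provide all the evidence about $Y$, and the causal part corrects the prior. The proof is in Section A.5.

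### 3.3 The Two Exceptional Mechanisms

**Theorem 3.**

1. *Consider regression with Gaussian noise. If*
$$k>\max\Big\{\frac{d_c+d_{sp}+2}{3},\ \frac{d_{sp}+1}{2}\Big\},$$
*then for almost all parameters the causal regressor is the only calibrated linear regressor. For every smaller $k$, calibration fails on a nonempty open set. If the intercept is fixed at zero, as in [1], the same holds with $d_c+d_{sp}+1$ in place of $d_c+d_{sp}+2$.*
2. *Consider a logistic link with $d_{sp}\ge\max\{3,d_c/2\}$. Calibration succeeds for almost all parameters if $k>d_{sp}$, and fails on a nonempty open set if $k\le d_{sp}$.*
3. *For either exceptional mechanism, every $k$ and all causal parameters, there are spurious parameters with $d_{sp}=1$ for which calibration fails.*

Thus, when spurious features dominate, the regression bound of [1] can be halved and no more. Part 3 and Theorem 1 together give a characterization. A finite number of generic covariate shifts protects against all spurious parameters if and only if the label mechanism is not exceptional. The proof is in Section A.6.

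## 4 Related Work

The model and the calibration criterion come from Wald et al. [1], whose general-position arguments build on Arjovsky et al. [2]. Rosenfeld et al. [3] showed that linear IRM needs more than $d_{sp}$ environments in a Gaussian classification model. Their counterexample projects the spurious features so that the mean is proportional to the variance. We reuse that idea for the logistic link. In their model, and in the classification model of [1], the invariant posterior is logistic and the invariant features do not shift. Kamath et al. [4] exhibit other failures of IRM and of its practical relaxation.

Methods that inspect more than a scalar prediction can use fewer environments. Iterative feature matching [5] and subspace recovery [6] compare class-conditional moments when the invariant features have a fixed distribution. Invariant causal prediction [7] and environment invariant least squares [8] select variables. Polinelli et al. [9] identify causal generalized linear models of a known family from one environment. Our lower bounds concern the calibration criterion and do not apply to these methods.

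It is well known that non-Gaussian noise helps causal identification [10, 11], and our Lemma 1 is an elementary instance of the characterization arguments in [12]. It is also classical that Gaussian class-conditional distributions with a common covariance give logistic posteriors. To our knowledge, the exact thresholds, the guarantee that is uniform over spurious parameters, and the analysis of calibration curves for arbitrary links are new.

## 5 Approximate Calibration

One might suspect that the independence from $d_{sp}$ disappears when small calibration errors are allowed. For classification it does not. Write $\mathrm{ECE}_i(f)=\mathbb E_i|P_i(Y=1\mid f)-f|$.

**Corollary 1.** *Fix a link, a number $k$ and causal parameters as in Theorem 1(2). For all $B\ge1$ and $\delta>0$ there is an $\varepsilon>0$, independent of $d_{sp}$ and of the spurious parameters, with the following property. Suppose $\|\mu_i\|\le B$ and $B^{-1}I\preceq\Sigma_i\preceq BI$ for all $i$. Then every linear classifier with $\|(u,w)\|=1$ and $\max_i\mathrm{ECE}_i\le\varepsilon$ has $\|w\|\le\delta$.*

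The proof, in Section A.7, uses compactness and gives no explicit $\varepsilon$. The tolerance must depend on the link. Replacing $G$ by $G'$ changes the data distribution by at most $\|G-G'\|_\infty$ in total variation, so it changes each ECE by at most twice that amount. The counterexamples for the logistic link therefore remain nearly calibrated under nearly logistic links.

## 6 Conclusion

We found sharp environment counts for calibrated linear predictors in the covariate shift model of [1] and in its extension to other label mechanisms. The count grows with the spurious dimension for Gaussian noise and for the logistic link. For the other mechanisms, about half the causal dimension suffices, and this is necessary in the worst case.

The analysis relies on Gaussian features, on generic shifts of both the causal means and covariances, and on the absence of environment-specific offsets in $X_{sp}$. For general links with $d_c\le4$, we only place the worst-case threshold between $\lfloor(d_c+3)/2\rfloor$ and $4$. An explicit rate in Corollary 1 remains open.

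## A Proofs

### A.1 Notation and Genericity

After a linear change of coordinates, $w_*=e_1$. Put
$$
M_i=w_*^\top m_i,\qquad V_i=w_*^\top C_iw_*,\qquad a_i=w^\top\mu_i,\qquad q_i=w^\top\Sigma_iw .
$$
Let $A$ be the $2k\times d_c$ matrix with rows $m_1,\dots,m_k,C_1w_*,\dots,C_kw_*$. Its first column is $(M;V)$. The map from causal parameters to $A$ is the restriction of a linear surjection, so null sets of matrices pull back to null sets of parameters. When $k\ge2$, the upper bound proofs assume $M_1\ne M_2$, $V_1\neq V_2$ and $M_i\neq0$ for all $i$. These conditions hold almost everywhere.

We use two standard tools.

**(T1)** Take $j$ vectors in $\mathbb R^{2k}$ that depend measurably on $(M;V)$ alone. Suppose that together with $(M;V)$ they are linearly independent almost everywhere. Then appending them to $A$ gives a matrix of rank $\min\{2k,d_c+j\}$ for almost every $A$. Indeed, given the first column, some maximal minor is a nonzero polynomial in the other columns.

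**(T2)** The zero set of a real-analytic function on an open subset of Euclidean space is a countable union of smooth manifolds [13]. If a smooth map from this set to $\mathbb R^r$ has countable fibres, each manifold has dimension at most $r$, by the constant rank theorem. Finally, a smooth image in $\mathbb R^N$ of a manifold of dimension less than $N$ is null.

### A.2 Proof of Theorem 1 for Regression

In environment $i$ the residual is
$$
R=Y-f=r_i^\top X_c+(1-a_i)\xi-w^\top\eta-b,\qquad r_i=(1-a_i)w_*-u .
$$
Calibration implies $\mathbb ER=0$, $\mathbb E[Rf]=0$ and $\mathbb ER^2=v$, and hence $\operatorname{Cov}(R,Y)=v$. Therefore
$$
r_i^\top m_i=b, \tag{1}
$$
$$
r_i^\top C_iw_*+(1-a_i)\sigma^2=v, \tag{2}
$$
$$
r_i^\top C_ir_i+(1-a_i)^2\sigma^2+q_i=v. \tag{3}
$$
For Gaussian $\xi$, the pair $(R,f)$ is jointly Gaussian and these equations are equivalent to calibration. In all cases the training risk of a calibrated regressor is $v$.

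**Lemma 1.** *If $\xi$ is not Gaussian and $\mathbb E_i[Y\mid f]=f$, then $a_i\in\{0,1\}$.*

*Proof.* Drop the index. Write $f=Z+a\xi$ and $R=Z'+(1-a)\xi$, where $(Z,Z')$ is jointly Gaussian and independent of $\xi$. Let $\varphi$ be the characteristic function of $\xi$. Dividing $\mathbb E[Re^{\mathrm itf}]=0$ by $\mathbb Ee^{\mathrm itZ}$ gives
$$
\big(\mathbb EZ'+\mathrm it\operatorname{Cov}(Z,Z')\big)\varphi(at)=\mathrm i(1-a)\varphi'(at).
$$
If $a\notin\{0,1\}$, then $\varphi'$ is an affine function times $\varphi$. So $\varphi$ is the exponential of a quadratic, and $\xi$ is Gaussian. ∎

Put $\epsilon_i=1-a_i\in\{0,1\}$. Equations (1) and (2) become
$$
Au+b(\mathbf 1;0)+v(0;\mathbf 1)=\big((\epsilon_iM_i)_i;\ (\epsilon_i(V_i+\sigma^2))_i\big). \tag{4}
$$
Since $2k\ge d_c+2$, (T1) shows that the left side is injective in $(u,b,v)$ for almost every $A$.

If all $\epsilon_i=0$, injectivity gives $v=0$. But $a_i=1$ forces $w\neq0$, so (3) gives $v\ge q_i>0$, a contradiction. Hence some $\epsilon_i=1$. Then (3) gives $v\ge\sigma^2$. Equality requires $u=w_*$ and $w=0$, and then $b=0$ by (1). This proves part 1.

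Now let $2k\ge d_c+3$. If all $\epsilon_i=1$, the unique solution of (4) is $(w_*,0,\sigma^2)$, so the regressor is causal. Suppose instead that $\epsilon_i=1$ and $\epsilon_j=0$. If the right side of (4) lay in the span of $(M;V)$, $(\mathbf 1;0)$ and $(0;\mathbf 1)$, the coefficient of $(M;V)$ would be
$$
\frac{M_i}{M_i-M_j}=\frac{V_i+\sigma^2}{V_i-V_j}.
$$
This equality holds only on a null set. By (T1) with three appended vectors, (4) has no solution for almost every $A$. There are finitely many patterns $\epsilon$, so part 2 follows. None of the excluded sets depends on the spurious parameters. ∎

### A.3 Calibration Curves of Linear Scores

Let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density. Put $G_\tau=G*\phi_\tau$, $\bar G=1-G$ and $\bar G_\tau=1-G_\tau$. The function $G_\tau(x)$ is strictly increasing in $x$ and jointly real-analytic for $\tau>0$. It extends to an entire function with
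$$|G_\tau(x+\mathrm iy)|\le e^{y^2/(2\tau)}.$$

The base rate of environment $i$ is $\pi_i=G_{V_i}(M_i)$. Write $\ell_i=\Lambda^{-1}(\pi_i)$. Since $\pi_i$ is strictly increasing in $M_i$, we have $\pi_1\neq\pi_2$ almost everywhere. A constant classifier is then not calibrated. A calibrated classifier whose score is a nonzero multiple of $U$ equals $G(U)$. It remains to study *non-causal* scores, those for which $(u,w)$ is not a multiple of $(w_*,0)$.

Fix such a score and one environment, and drop the index. Then $T=Z+aY$ with $Z=u^\top X_c+w^\top\eta$. The pair $(Z,U)$ is a nondegenerate Gaussian vector, so
$$
Z\sim\mathcal N(n,s),\qquad U\mid Z=z\ \sim\ \mathcal N(c+\kappa z,\tau)
$$
with $s,\tau>0$. These parameters satisfy
$$
M=c+\kappa n,\qquad V=\tau+\kappa^2s,\qquad u^\top m=n,\qquad u^\top Cw_*=\kappa s. \tag{5}
$$
We have $P(Y=1\mid Z=z)=G_\tau(c+\kappa z)$. By Bayes' rule, the log-odds of $Y$ given $T=t$ are
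$$
L_\theta(t)=\frac{2a(t-n)}{s}+\log\frac{G_\tau(c+\kappa t-\kappa a)}{\bar G_\tau(c+\kappa t+\kappa a)},\qquad\theta=(\tau,\kappa,c,a,s,n). \tag{6}
$$
The map $\psi$ is injective and $T$ has a positive density. So calibration on all environments implies
$$
L_{\theta_1}=\dots=L_{\theta_k}. \tag{7}
$$
If $\kappa=0$, then $L_\theta$ is affine. We treat affine and non-affine curves separately.

**Lemma 2 (affine curves).** *Suppose $L_\theta(t)=t+b$. Then one of the following holds.*

- *Type 0: $\ u^\top m+b=\ell$ and $u^\top Cw_*=0$.*
- *Type 1: $\ u^\top m+b=\beta M+\alpha$ and $u^\top Cw_*=\beta V+\delta$, where*
$$G(y)=e^{\beta y+\alpha+\beta\delta/2}\,\bar G(y+\delta)\quad\text{for all }y. \tag{8}$$

*For a given $G$, at most one triple $(\beta,\alpha,\delta)$ satisfies (8), and it has $\beta>0$. There is such a triple with $\delta=0$ if and only if $G$ is logistic.*

*Proof.* If $\kappa=0$, then $c=M$ and $\tau=V$. Evaluating (6) at $t=n$ gives type 0.

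Let $\kappa\ne0$ and put $h=\kappa a$. Since (6) is affine, there are $\beta,\alpha$ with
$$
G_\tau(x-h)=e^{\beta x+\alpha}\bar G_\tau(x+h)\quad\text{for all }x.
$$
Put $\delta=2h-\beta\tau$. Using $e^{\beta z}\phi_\tau(z)=e^{\beta^2\tau/2}\phi_\tau(z-\beta\tau)$, the right side equals
$$
\int e^{\beta y+\alpha+\beta\delta/2}\,\bar G(y+\delta)\,\phi_\tau(x-h-y)\,dy .
$$
Gaussian convolution is injective on continuous functions of at most exponential growth, by uniqueness of the two-sided Laplace transform. This gives (8).

Equation (6) now reads $t+b=2a(t-n)/s+\beta(c+\kappa t)+\alpha$. Setting $t=n$ gives the first equation of type 1. Comparing slopes gives
$$
1=2a/s+\beta\kappa. \tag{9}
$$
Multiplying by $\kappa s$ and using (5) yields $u^\top Cw_*=2h+\beta(V-\tau)=\beta V+\delta$.

By (8), $G(y)\sim e^{\beta y+\alpha+\beta\delta/2}$ as $y\to-\infty$. This forces $\beta>0$ and determines $\beta$ and $\alpha+\beta\delta/2$. Strict monotonicity of $\bar G$ then determines $\delta$. With $\delta=0$, (8) says exactly that $G(y)=\Lambda(\beta y+\alpha)$. ∎

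**Lemma 3 (non-affine curves).** *Let $L$ be non-affine, and consider the parameters $\theta$ with $L_\theta=L$.*

*(a) For each $\tau$, at most countably many of them have that value of $\tau$ and $a\ne0$.*

*(b) If $G$ is not probit, all those with $a=0$ share the same $(\tau,\kappa,c)$.*

*(c) If $G$ is probit, they all share the same $a$. If this value is nonzero, they also share the same base rate.*

*Proof.* All these parameters have $\kappa\ne0$. Put $c_\pm=c\pm\kappa a$.

(a) By (6), $e^{L}$ extends to the meromorphic function
$$
O(t)=e^{2a(t-n)/s}\,\frac{G_\tau(\kappa t+c_-)}{\bar G_\tau(\kappa t+c_+)} ,
$$
which depends only on $L$.

We first show that $O$ has a zero or a pole. Otherwise it is entire and zero-free. An entire quotient of entire functions of order at most two has order at most two. By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two (see [14, Ch. I] for both facts). So the logarithmic term in (6) is such a polynomial. That term tends to $+\infty$ at one end of the real line and to $-\infty$ at the other, so it is affine. This contradicts the assumption on $L$.

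Suppose $O$ has a zero, and fix one, $t_0$. It is not real, and $\kappa t_0+c_-$ is one of the countably many zeros of $G_\tau$. The imaginary part of that zero determines $\kappa$, and its real part then determines $c_-$.

Two parameter vectors with the same $(\tau,\kappa,c_-)$ satisfy
$$\bar G_\tau(\kappa t+c_+)=e^{p(t)}\,\bar G_\tau(\kappa t+c_+')$$
for a real affine function $p$. Letting $\kappa t\to-\infty$ gives $p=0$, and hence $c_+=c'_+$. So $c$, $a$, $a/s$ and $an/s$ agree. As $a\neq0$, the two vectors coincide.

If $O$ has a pole instead, exchange the roles of numerator and denominator.

(b) Suppose $G_\tau(c+\kappa t)=G_{\tau'}(c'+\kappa't)$ for all $t$. Then $\rho=\kappa/\kappa'$ is positive, and by symmetry we may assume $\rho\le1$. The characteristic function $\varphi$ of $G$ satisfies
$$
\varphi(t)=\varphi(\rho t)\exp\!\big(\mathrm i(c-\rho c')t+\tfrac12(\tau-\rho^2\tau')t^2\big).
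$$
If $\rho<1$, iteration shows that $\varphi$ is the exponential of a quadratic, so $G$ is probit. Hence $\rho=1$. Since $\varphi\ne0$ near the origin, $c=c'$ and $\tau=\tau'$.

(c) Let $G(x)=\Phi((x-x_0)/\sigma_0)$, where $\Phi$ is the standard normal distribution function. Put
$$\tilde\kappa=\frac{\kappa}{\sqrt{\sigma_0^2+\tau}},\qquad \tilde c=\frac{c-x_0}{\sqrt{\sigma_0^2+\tau}},\qquad \tilde c_\pm=\tilde c\pm\tilde\kappa a.$$
Then
$$
L(t)=2a(t-n)/s+\log\Phi(\tilde\kappa t+\tilde c_-)-\log\Phi(-\tilde\kappa t-\tilde c_+).
$$
As $x\to\infty$, we have $-\log\Phi(-x)=x^2/2+\log x+\frac12\log2\pi+O(x^{-2})$.

Hence, as $\tilde\kappa t\to\pm\infty$, the expansion of $L$ has leading term $\pm\tilde\kappa^2t^2/2$, and its term of order $1/t$ is $\pm\tilde c_\pm/(\tilde\kappa t)$. So $L$ determines $\tilde\kappa$ and $\tilde c_\pm$, and therefore $\tilde c$, $a$ and the function $2a(t-n)/s$. If $a\neq0$, it also determines $s$ and $n$, and with them the base rate $\mathbb E\,\Phi(\tilde c+\tilde\kappa Z)$. ∎

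### A.4 Proof of Theorem 1 for Classification

We show that for almost every $A$, no non-causal score with some $a_i\neq0$ satisfies (7). Under the hypothesis of part 2, we show that no non-causal score satisfies (7) at all.

The first claim implies part 1. If all $a_i=0$, then $P_i(Y=1\mid X_c,T)=G(U)$. So $\psi(T)$ has strictly larger risk than $G(U)$ unless the two are equal almost surely. They are not, because $U$ has conditional variance $\tau_i>0$ given $T$.

**Affine curves.** The common curve cannot be constant, since $\pi_1\neq\pi_2$. Rescale the score so that the curve is $t+b$. Lemma 2 gives
$$
Au+b(\mathbf 1;0)=z, \tag{10}
$$
where $z$ depends only on $(M;V)$ and on the types of the $k$ environments. Suppose that $z=\lambda(M;V)+\lambda'(\mathbf 1;0)$. There are three cases.

- If all types are 0, then $\lambda=0$ and $\ell_1=\ell_2$, which we have excluded.
- If both types occur, then $\lambda=0$ and $\beta V_i+\delta=0$ for some $i$. This is a null event.
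- If all types are 1, then $(\lambda-\beta)V_i=\delta$ for $i=1,2$. Hence $\delta=0$ and $G$ is logistic.

So for a non-logistic link, $z$, $(M;V)$ and $(\mathbf 1;0)$ are independent almost everywhere. By (T1) and $2k\ge d_c+2$, equation (10) has no solution for almost every $A$. There are finitely many patterns of types.

**Non-affine curves: dimensions.** For $I\subseteq[k]$, let $\mathcal Z_I$ be the set of $(\theta_1,\dots,\theta_k)$ that satisfy (7) with a non-affine curve and have $a_i\ne0$ exactly for $i\in I$. Let $\mathcal Z'_I\subseteq\mathcal Z_I$ be the subset on which, for all $i$,
$$
c_i=(1-\kappa_i)n_i,\qquad \tau_i=\kappa_i(1-\kappa_i)s_i. \tag{11}
$$
On $\mathcal Z_I'$ we have $0<\kappa_i<1$, so $(\tau_i,\kappa_i,c_i)$ determines $(s_i,n_i)$.

Tool (T2) applies to both sets. Being non-affine is an open condition, and (7) is equivalent to the vanishing of the analytic function $\sum_i\int_0^1(L_{\theta_i}-L_{\theta_1})^2dt$.

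Suppose first that $G$ is not probit. If $I=[k]$, the map to $(\theta_1,\tau_2,\dots,\tau_k)$ has countable fibres by Lemma 3(a). Thus
$$\dim\mathcal Z_I\le k+5,\qquad \dim\mathcal Z'_I\le k+3.$$
If $I\ne[k]$, fix $j\notin I$. Record $(\tau_j,\kappa_j,c_j)$, which determines the curve. Record also $(s_i,n_i)$ for $i\notin I$, and $\tau_i$ for $i\in I$. This map has countable fibres by Lemma 3(a) and (b). Thus
$$\dim\mathcal Z_I\le 2k+3-|I|,\qquad \dim\mathcal Z'_I\le3+|I|.$$
Since $k\ge4$, we conclude that
$$
\dim\mathcal Z_I\le2k+2\ \ (I\ne\emptyset),\qquad \dim\mathcal Z_\emptyset\le2k+3,\qquad\dim\mathcal Z_I'<2k. \tag{12}
$$

If $G$ is probit, Lemma 3(c) and $\pi_1\ne\pi_2$ rule out $I\neq\emptyset$ directly, which completes part 1 for this link. On $\mathcal Z_\emptyset$, the common pair $(\tilde\kappa,\tilde c)$ and the triples $(\tau_i,s_i,n_i)$ determine everything. So $\dim\mathcal Z_\emptyset\le3k+2$ and $\dim\mathcal Z'_\emptyset\le k+2$. The latter is less than $2k$ under the hypothesis $k\ge d_c+2\ge3$ of part 2.

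**Non-affine curves: genericity.** Suppose $u$ is a multiple of $w_*$. It is nonzero because $\kappa_i\neq0$, so we may rescale to $u=w_*$. Then (5) implies (11). By (5) again, $(M;V)\in\mathbb R^{2k}$ lies in a polynomial image of $\mathcal Z'_I$, which is null.

Otherwise, rescale so that $u_j=1$ for some $j\ge2$. By (5), the first column of $A$ and the vector $Au$ are polynomial functions of a point of $\mathcal Z_I$. Column $j$ can then be recovered from $Au$, the other $d_c-1$ coordinates of $u$, and the other columns. So $A\in\mathbb R^{2kd_c}$ lies in a polynomial image of a set of dimension at most
$$
\dim\mathcal Z_I+(d_c-1)+2k(d_c-2).
$$
This image is null whenever $\dim\mathcal Z_I+d_c-1<4k$.

By (12), this inequality holds for $I\ne\emptyset$ when $2k\ge d_c+2$, which proves part 1. For $I=\emptyset$ it holds when $2k\ge d_c+3$, or when $k\ge d_c+2$ for the probit link. This proves part 2. The sets $\mathcal Z_I$ and $\mathcal Z'_I$ depend only on $G$ and $k$, so one null set serves for all $d_{sp}$ and all spurious parameters. ∎

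### A.5 Proof of Theorem 2

By (T1) and $2k\le d_c+1$, the map $(u,b)\mapsto Au+b(\mathbf 1;0)$ is onto $\mathbb R^{2k}$ for almost every $A$. Take $w=e_1$. By choosing the spurious parameters, we can give $a_i\in\mathbb R$ and $q_i>0$ any values.

**Classification.** Solve $Au+b(\mathbf 1;0)=(\ell;0)$. Then $\kappa_i=0$ and $n_i+b=\ell_i$. Put $s_i=u^\top C_iu+q_i$ and $a_i=s_i/2$. By (6), $L_{\theta_i}(t)=t+b$ for every $i$, so $\Lambda(T+b)$ is calibrated.

Given $Y$, the logit $T+b$ has law $\mathcal N(\ell_i+Ys_i/2,\,s_i)$. As $q_i\to\infty$, the risk tends to zero. After $\mu_i$ is reversed, the mean is $\ell_i-Ys_i/2$ and the classification error tends to one.

**Regression.** Solve $Au_0+b_0(\mathbf 1;0)=(0;-\mathbf 1)$. For small $v>0$, put
$$
(u,b)=v(u_0,b_0),\qquad a_i=1,\qquad q_i=v-v^2u_0^\top C_iu_0>0 .
$$
The residual $R=-(u^\top X_c+b+w^\top\eta)$ is Gaussian with mean zero and variance $v$, and $\operatorname{Cov}(R,U)=v$. So $R$ is independent of $U-R$. The noise $\xi$ is independent of both, so $R$ is independent of $f=(U-R)+\xi$.

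Hence $Y\mid f\sim\mathcal N(f,v)$ in every environment, and the risk is $v$. After $\mu_i$ is reversed, the residual contains the independent term $2\xi$, so the risk is at least $4\sigma^2$.

**Openness.** In both constructions, $(u,b)$ and the required values of $(a_i,q_i)$ can be chosen to vary continuously with nearby causal parameters. The map $w\mapsto(a_i,q_i)_{i\in[k]}$ has Jacobian rows $\mu_i$ and $2\Sigma_iw$.

At $w=e_1$ only the first column of this Jacobian is prescribed, and it is nonzero. The other columns are arbitrary, because any first column of $\Sigma_i$ with a positive first entry extends to a positive definite matrix. If $d_{sp}\ge2k$, we can therefore make the Jacobian surjective. The implicit function theorem gives a nearby calibrated predictor for all nearby parameters. For small $\varepsilon$, its risk remains below that of the causal predictor. ∎

### A.6 Proof of Theorem 3

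**Gaussian noise, upper bound.** The hypothesis implies $k\ge2$. Consider a solution of (1)–(3) other than the causal one.

Suppose some $r_i=0$. Then $b=0$ and $u=\lambda w_*$. Since every $M_j\neq0$, equation (1) gives $r_j=0$ for all $j$. Thus
$$
w^\top\mu_j=1-\lambda,\qquad w^\top\Sigma_jw=\lambda(1-\lambda)\sigma^2\qquad(j\in[k]).
$$
If $w=0$ the solution is causal, so $w\neq0$. For fixed $(w,\lambda)$ these are $2k$ independent equations on the parameters. Since $(w,\lambda)$ has $d_{sp}+1<2k$ coordinates, the parameters that admit a solution form a null set by (T2).

Suppose all $r_i\neq0$. The gradients of (1)–(3) with respect to $(m_i,C_i,\Sigma_i)$ are
$$
(r_i,0,0),\qquad \big(0,\tfrac12(r_iw_*^\top+w_*r_i^\top),0\big),\qquad(0,r_ir_i^\top,ww^\top).
$$
They are independent unless $w=0$ and $r_i$ is a multiple of $w_*$. In that case all $r_i$ are equal and (1) gives $M_1=M_2$, which we have excluded. So the $3k$ equations cut out a manifold of codimension $3k$ in the joint space of parameters and $(u,b,w,v)$. There are $d_c+d_{sp}+2<3k$ unknowns, so its projection to the parameters is null.

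**Gaussian noise, lower bound when $2k\le d_{sp}+1$.** Suppose some $w_0$ has $w_0^\top\mu_i=1$ and $w_0^\top\Sigma_iw_0=q$ for all $i$. Put $S=w_0^\top X_{sp}$ and $\rho=\sigma^2/(\sigma^2+q)$. In every environment,
$$
Y\mid X_c,S\ \sim\ \mathcal N\big(U+\rho(S-U),\ \rho q\big).
$$
This gives a calibrated linear regressor with no intercept and with risk $\rho q<\sigma^2$.

Up to scaling, we need a solution with $w_0^\top\mu_k\neq0$ of the $2k-2$ equations
$$w_0^\top(\mu_i-\mu_k)=0,\qquad w_0^\top(\Sigma_i-\Sigma_k)w_0=0\qquad(i<k).$$
Choose parameters for which $w_0=e_1$ is such a solution. The last $d_{sp}-1\ge2k-2$ columns of the Jacobian are arbitrary, so we can make it surjective. A solution then persists on an open set.

**Gaussian noise, lower bound in the remaining case.** Here $2k\ge d_{sp}+2$ and $3k\le d_c+d_{sp}+2$, so $d_c\ge k\ge2$. Take
$$
u=\tfrac12e_1-e_2,\qquad b=0,\qquad w=e_1,\qquad v=\sigma^2/2 .
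$$
Choose distinct $M_i$ and distinct $g_i\in(0,\sigma^2/4)$, and set
$$
V_i=1,\quad a_i=\tfrac12,\quad (m_i)_2=(C_i)_{12}=0,\quad (C_i)_{22}=g_i,\quad q_i=\sigma^2/4-g_i.
$$
Then $r_i=e_2$ and (1)–(3) hold.

Move all terms of these equations to the left. Up to an overall sign, the Jacobian in the unknowns has the following columns, written in three blocks of length $k$:
$$
J_{u_1}=(M;V;0),\qquad J_{u_2}=(0;0;2g),\qquad J_b=(\mathbf 1;0;0),
$$
$$
J_v=(0;\mathbf 1;\mathbf 1),\qquad J_{w_1}=\big(\tfrac12M;\tfrac12(V+\sigma^2\mathbf 1);2g\big).
$$
For $j\ge3$, the column $J_{u_j}$ has entries $(m_i)_j$, $(C_i)_{1j}$ and $2(C_i)_{2j}$. It can be any vector in $\mathbb R^{3k}$. For $j\ge2$, the column $J_{w_j}$ has entries $M_i(\mu_i)_j$, $(V_i+\sigma^2)(\mu_i)_j$ and $2v(\mu_i)_j-2(\Sigma_i)_{1j}$. It can be any vector in the $2k$-dimensional space
$$
\mathcal S=\big\{\big((M_ix_i)_i;\ ((V_i+\sigma^2)x_i)_i;\ y\big):\ x,y\in\mathbb R^k\big\}.
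$$
Taking the remaining diagonal entries large keeps the covariances positive definite.

The vectors $J_{u_2}$, $J_{w_1}$ and $J_{u_1}+\sigma^2J_v$ lie in $\mathcal S$. They are independent because $g$ is not constant. Choose the other $J_{w_j}$ to extend them to $d_{sp}+2\le2k$ independent vectors in $\mathcal S$. The columns $J_b$ and $J_v$ are independent modulo $\mathcal S$, because the $M_i$ are distinct and the $V_i$ are equal.

The $d_c-2$ free columns now bring the rank to $\min\{3k,d_c+d_{sp}+2\}=3k$. By the implicit function theorem, a solution with $v<\sigma^2$ persists on an open set.

If the intercept is fixed at zero, remove one unknown from the upper bound and the column $J_b$ from the lower bound. This proves part 1.

**Logistic link.** Let $G(x)=\Lambda(\beta x+\alpha)$, and consider the system
$$
w^\top\Sigma_iw=2w^\top\mu_i\qquad(i\in[k]). \tag{13}
$$
If $w\ne0$ solves it, then $S=w^\top X_{sp}$ equals its own log-likelihood ratio. Hence $\Lambda(\beta U+\alpha+S)=P_i(Y=1\mid X_c,S)$ for all $i$. This classifier is calibrated and has strictly smaller risk than $G(U)$.

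For $k\le d_{sp}$, choose parameters for which $w=e_1$ solves (13). The Jacobian has rows $2(\Sigma_iw-\mu_i)$. Its first column is $(q_i)_i\neq0$ and its other columns are arbitrary. We can make it surjective, so failure persists on an open set.

For $k>d_{sp}$, the hypothesis on $d_{sp}$ gives $k\ge4$ and $2k\ge d_c+2$. The treatment of non-affine curves in Section A.4 applies, since it uses only that $G$ is not probit. Among affine curves, only the pattern with all types 1 survives. For that pattern, the unique solution of (10) is $u=\beta w_*$, $b=\alpha$. Then $s_i=\beta^2V_i+q_i$ and $\kappa_is_i=\beta V_i$, so (9) becomes (13).

For fixed $w\neq0$, (13) imposes $k$ independent equations on the $\mu_i$. As $k>d_{sp}$, the parameters that admit a nonzero solution form a null set. This proves part 2.

For part 3, take $d_{sp}=1$, $\mu_i=1$ and $\Sigma_i=2$ in every environment. Then $w=1$ solves (13), and $w_0=1$ meets the conditions of the first Gaussian construction. ∎

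### A.7 Proof of Corollary 1

Suppose the claim is false. Then there is a sequence of spurious parameters and classifiers, in possibly varying dimensions, with $\|(u,w)\|=1$, $\|w\|>\delta$ and $\max_i\mathrm{ECE}_i\to0$.

The joint laws of $(T,Y)$ depend only on $u$ and $(a_i,q_i)_{i\in[k]}$. These lie in the compact set
$$\|u\|\le1,\qquad |a_i|\le B,\qquad \delta^2/B\le q_i\le B.$$
Pass to a convergent subsequence. Its limit is realized by a non-causal score with $d_{sp}=1$ and $w=1$.

Along the subsequence, the curves (6) converge locally uniformly. The densities of $T$ converge locally uniformly to positive limits. Since $\mathrm{ECE}_i=\mathbb E_i|\Lambda(L_{\theta_i}(T))-\psi(T)|$, the triangle inequality gives
$$\int_K|\Lambda(L_{\theta_i})-\Lambda(L_{\theta_1})|\,dt\to0$$
for every compact interval $K$. The limiting score therefore satisfies (7). Section A.4 shows that under the hypothesis of Theorem 1(2), no non-causal score does. ∎
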